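\documentclass[letterpaper,conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof that Linear Quadratic Policies are Lipschitz Under Cost Manipulation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
We revisit the result of Huang and Zhu that the optimal policy of a Linear-Quadratic-Gaussian (LQG) agent moves at most linearly with a small falsification of its cost parameters. We prove it with one completion of the square and one induction. The idea is to run value iteration for the falsified cost from the true value matrix and to check that the iterates never leave a small ball. The bounds on the policy then follow by subtracting the defining equations. The proof needs no contraction estimate and no fixed-point or implicit function theorem. It covers singular state costs, linear cost terms, and all discount factors, and it gives an explicit range of validity. Four of the nine original constants need correction, as we show by examples. Our constants are no larger than the original ones after these corrections.
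\end{abstract}

\section{Introduction}

An agent that learns a controller by reinforcement learning (RL) has to trust the cost signals it receives. An attacker who alters these signals also alters the learned policy \cite{huang2019deceptive,ma2019policy}. A basic question about such an attack is how far a given amount of falsification can move the policy.

Huang and Zhu \cite{huang2022vulnerable} answered this question for a Linear-Quadratic-Gaussian (LQG) agent with stage cost $x'Dx+d'x+r+u'Eu$ and optimal policy $u=Kx+k$. Their main bound \cite[Eq.~(20)]{huang2022vulnerable} says that a small falsification of $(D,E,d)$ changes $(K,k)$ by at most an explicit linear function of its size. The hard step is a perturbation bound for the Riccati equation. They rewrite the perturbed equation as a fixed-point problem, show that the new map sends a ball into itself, and show that it is a contraction there. The full derivation uses seven auxiliary lemmas.

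In this paper, we give a shorter proof. Value iteration for the falsified cost is already known to converge to the falsified Riccati solution. So it is enough to start it at the true solution and to bound the iterates. Completing the square around the true gain turns this into an induction of a few lines. The same identity gives the change of $K$, and two more subtractions give the change of $k$.

We prove the whole bound under the hypotheses of \cite{huang2022vulnerable}. As printed there, it is false for some systems because of slips in four constants. We therefore prove it with these constants corrected, and we show that each of the four has to change. The frequency-domain feasibility criterion of \cite{huang2022vulnerable} is a separate result and is not treated here.

\textbf{Related works:}
The fixed-point argument in \cite{huang2022vulnerable} goes back to Konstantinov et al. \cite{konstantinov1993perturbation} and Mania et al. \cite{mania2019certainty}, and it remains in use \cite{jadbabaie2024multi,vignola2026polylog}. Several other routes are known, most of them designed for perturbations of the dynamics. The controllability argument in \cite{mania2019certainty} and the differential-equation method of Simchowitz and Foster \cite{simchowitz2020naive} assume a positive definite state cost. So does the folklore argument that squeezes the falsified cost between two multiples of the true one. The implicit function theorem, applied as in Delchamps \cite{delchamps1984analytic}, gives smooth dependence on the data, but it leaves the nonlinear estimate to that theorem and gives no radius. Newton et al. \cite{newton2026frequency} compare $\mathcal{H}_2$ costs with the input cost held fixed. They take the continuity of the Riccati solution from \cite{konstantinov1993perturbation}, and their radius is implicit.

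The works closest in method study value iteration under a wrong model. Shi et al. \cite{shi2023suboptimality} bound the perturbed iterates through products of time-varying closed-loop matrices. Song et al. \cite{song2024convergence} keep the iterates in a ball by induction, as we do. For this they first establish a local contraction in a weighted norm, on a ball of unspecified radius in which all gains are stabilizing. Our induction needs neither step and involves only the true closed-loop matrix. Its ingredients are classical. The completion of the square underlies policy iteration \cite{hewer1971iterative}, the induction is the variation-of-constants argument of stability theory, and the subtraction of gain equations appears, for instance, in \cite[Lemma~A.1]{newton2026frequency}. Our contribution is to show that they suffice for the full bound.

\textbf{Notation:}
A prime denotes transposition, and $\succeq$ is the semi-definite order on symmetric matrices. We use $\Vert\cdot\Vert$ for the Euclidean norm and the matrix norm it induces. The spectral radius is $\rho(\cdot)$, and $\lambda_{\min}(\cdot)$ is the smallest eigenvalue.

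\textbf{Organization of the paper:}
Section \ref{Sec:Prelim} recalls the LQG problem. Section \ref{Sec:Main} proves the bound and compares its constants with those of \cite{huang2022vulnerable}. Section \ref{Sec:Examples}, which the proof does not use, explains why the corrections are needed.

\section{LQG with General Quadratic Cost: Preliminaries}\label{Sec:Prelim}

The state $x_t\in\mathbb{R}^n$ and the input $u_t\in\mathbb{R}^m$ obey
$$
x_{t+1}=Ax_t+Bu_t+Cw_t,
$$
where $w_t$ is i.i.d.\ zero-mean Gaussian noise. The stage cost is $x'Dx+d'x+r+u'Eu$, and the discount factor is $\gamma\in[0,1]$.

\begin{assumption}\label{Ass:Standing}
$D\succeq0$, $E\succ0$, the pair $(A,B)$ is controllable, and the pair $(A,D^{1/2})$ is observable.
\end{assumption}

One step of value iteration maps $X\succeq0$ to
$$
\begin{aligned}
F(X)\coloneqq{}& D+\gamma A'XA\\
&-\gamma^2A'XB(E+\gamma B'XB)^{-1}B'XA.
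\end{aligned}
$$
The optimal policy $u=Kx+k$ is determined by
\begin{align}
P&=F(P),\quad P\succeq0,\label{Eq:P}\\
(E+\gamma B'PB)K&=-\gamma B'PA,\label{Eq:K}\\
h&=d+\gamma(A+BK)'h,\label{Eq:h}\\
(E+\gamma B'PB)k&=-\tfrac{\gamma}{2}B'h.\label{Eq:k}
\end{align}
Following \cite{huang2022vulnerable}, we take these equations as the definition of the map $(K,k)=\mathrm{DLQG}(D,E,d)$, also when $\gamma=1$. The only result of control theory that we use is the textbook theorem on the Riccati equation.

\begin{lemma}\label{Lemma:Textbook}
Under Assumption \ref{Ass:Standing}:
\begin{enumerate}
\item Equation (\ref{Eq:P}) has a unique solution, and its gain satisfies $\sqrt{\gamma}\,\rho(A+BK)<1$.
\item For every $X\succeq0$, the iterates $F^j(X)$ are positive semi-definite and converge to $P$.
\end{enumerate}
\end{lemma}

For $\gamma>0$, this is the result of \cite[Sec.~4.1]{bertsekas2005dynamic} applied to $(\sqrt{\gamma}A,\sqrt{\gamma}B)$. For $\gamma=0$, it is trivial. Part 1) makes $I-\gamma(A+BK)$ invertible, so $\mathrm{DLQG}$ is well defined, and \cite{huang2022vulnerable} relies on it for the same purpose. Part 2) follows from part 1) in a few lines, which we include in the Appendix.

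\section{LQG with Falsified Cost Parameters}\label{Sec:Main}

Let the true parameters $(D^*,E^*,d^*)$ and the falsified parameters $(D^\dag,E^\dag,d^\dag)$ both satisfy Assumption \ref{Ass:Standing}. This includes the case $D^\dag\succ0$, $E^\dag\succ0$ considered in \cite{huang2022vulnerable}. Stars and daggers mark the corresponding maps and solutions. We write $\Delta D=D^\dag-D^*$, $\Delta P=P^\dag-P^*$, and so on. Define
$$
\begin{gathered}
L\coloneqq A+BK^*,\quad
\lambda\coloneqq\lambda_{\min}(E^*),\quad
\beta\coloneqq\gamma\Vert B\Vert\Vert L\Vert,\\
\kappa\coloneqq\sum_{t\geq0}\gamma^t\Vert L^t\Vert^2,\qquad
\sigma\coloneqq\Vert(I-\gamma L)^{-1}\Vert.
\end{gathered}
$$
These depend only on the true problem, and they are finite by Lemma \ref{Lemma:Textbook}. Fix any $\alpha\in(1,2]$ and put $\theta\coloneqq1-1/\alpha$. A smaller $\alpha$ gives better constants on a smaller neighborhood. On a first reading, one may take $\alpha=2$ and $\theta=1/2$.

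\subsection{Fundamental Limits}\label{Subsec:Limits}

We begin by completing the square around the true gain. For $X\succeq0$, let $R(X)\coloneqq E^\dag+\gamma B'XB$ and
\begin{equation}\label{Eq:DefN}
N(X)\coloneqq E^\dag K^*+\gamma B'XL=R(X)K^*+\gamma B'XA.
\end{equation}
Expanding with the last expression for $N(X)$, we find
$$
\begin{aligned}
F^\dag(X)={}&D^\dag+{K^*}'E^\dag K^*+\gamma L'XL\\
&-N(X)'R(X)^{-1}N(X).
\end{aligned}
$$
The same identity holds for the true parameters. There, the counterpart of $N$ vanishes at $X=P^*$ by (\ref{Eq:K}), so
$$
\begin{aligned}
0&=E^*K^*+\gamma B'P^*L,\\
P^*&=D^*+{K^*}'E^*K^*+\gamma L'P^*L.
\end{aligned}
$$
Subtraction gives
\begin{align}
N(X)&=\Delta E\,K^*+\gamma B'(X-P^*)L,\label{Eq:N}\\
F^\dag(X)-P^*&=\gamma L'(X-P^*)L+W(X),\label{Eq:Step}
\end{align}
where
$$
W(X)\coloneqq\Delta D+{K^*}'\Delta E\,K^*-N(X)'R(X)^{-1}N(X).
$$
Finally, $R(X)\succeq E^\dag\succeq(\lambda-\Vert\Delta E\Vert)I$, and hence
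\begin{equation}\label{Eq:Rinv}
\Vert R(X)^{-1}\Vert\leq\alpha/\lambda\quad\text{if }\Vert\Delta E\Vert\leq\theta\lambda.
\end{equation}

\begin{proposition}\label{Prop:P}
Let $\eta\coloneqq\Vert\Delta D\Vert+\Vert K^*\Vert^2\Vert\Delta E\Vert$. If
\begin{equation}\label{Eq:Small}
\Vert\Delta E\Vert+(\alpha\beta\kappa)^2\eta\leq\theta\lambda/2,
\end{equation}
then
$$
\Vert\Delta P\Vert\leq\alpha\kappa\eta=\Lambda_1\Vert\Delta D\Vert+\Lambda_2\Vert\Delta E\Vert,
$$
where $\Lambda_1=\alpha\kappa$ and $\Lambda_2=\alpha\kappa\Vert K^*\Vert^2$.
\end{proposition}

\begin{proof}
Let $X_0=P^*$ and $X_{j+1}=F^\dag(X_j)$. By Lemma \ref{Lemma:Textbook}, $X_j\succeq0$ and $X_j\to P^\dag$. It thus suffices to show that $\Vert X_j-P^*\Vert\leq\alpha\kappa\eta$ for all $j$. This is clear for $j=0$. Suppose it holds for all indices $i<j$. For these indices, (\ref{Eq:N}) and (\ref{Eq:Small}) give
$$
\begin{aligned}
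\Vert N(X_i)\Vert^2&\leq2\Vert K^*\Vert^2\Vert\Delta E\Vert^2+2(\alpha\beta\kappa\eta)^2\\
&\leq2\eta\big(\Vert\Delta E\Vert+(\alpha\beta\kappa)^2\eta\big)\leq\theta\lambda\eta.
\end{aligned}
$$
By (\ref{Eq:Rinv}), $\Vert W(X_i)\Vert\leq\eta+\alpha\theta\eta=\alpha\eta$. Unrolling (\ref{Eq:Step}) yields
$$
X_j-P^*=\sum_{t=0}^{j-1}\gamma^t(L^t)'\,W(X_{j-1-t})\,L^t,
$$
and this sum has norm at most $\alpha\kappa\eta$.
\end{proof}

Each of the other three unknowns, $K$, $h$, and $k$, solves a linear equation, and one subtraction bounds its change.

\begin{theorem}\label{Theo:K}
If $\Vert\Delta E\Vert\leq\theta\lambda$, then
$$
\Vert\Delta K\Vert\leq\Lambda_3\Vert\Delta P\Vert+\Lambda_4\Vert\Delta E\Vert,
$$
where $\Lambda_3=\alpha\beta/\lambda$ and $\Lambda_4=\alpha\Vert K^*\Vert/\lambda$.
\end{theorem}

\begin{proof}
By (\ref{Eq:K}) and (\ref{Eq:DefN}), $R(P^\dag)\Delta K=-N(P^\dag)$. Now apply (\ref{Eq:N}) and (\ref{Eq:Rinv}).
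\end{proof}

\begin{proposition}\label{Prop:h}
If $\gamma\sigma\Vert B\Vert\Vert\Delta K\Vert\leq\theta$, then
$$
\Vert\Delta h\Vert\leq\Lambda_5\Vert\Delta d\Vert+\Lambda_6\Vert\Delta K\Vert,
$$
where $\Lambda_5=\alpha\sigma$ and $\Lambda_6=\alpha\gamma\sigma\Vert B\Vert\Vert h^*\Vert$.
\end{proposition}

\begin{proof}
The difference of the two instances of (\ref{Eq:h}) is
$$
(I-\gamma L')\Delta h=\Delta d+\gamma(B\Delta K)'(h^*+\Delta h).
$$
Hence
$$
\Vert\Delta h\Vert\leq\sigma\Vert\Delta d\Vert+\gamma\sigma\Vert B\Vert\Vert h^*\Vert\Vert\Delta K\Vert+\theta\Vert\Delta h\Vert.
$$
Move the last term to the left and use $1-\theta=1/\alpha$.
\end{proof}

\begin{theorem}\label{Theo:k}
If $\Vert\Delta E\Vert\leq\theta\lambda$, then
$$
\Vert\Delta k\Vert\leq\Lambda_7\Vert\Delta E\Vert+\Lambda_8\Vert\Delta P\Vert+\Lambda_9\Vert\Delta h\Vert,
$$
where $\Lambda_7=\alpha\Vert k^*\Vert/\lambda$, $\Lambda_8=\alpha\gamma\Vert B\Vert^2\Vert k^*\Vert/\lambda$, and $\Lambda_9=\alpha\gamma\Vert B\Vert/(2\lambda)$.
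\end{theorem}

\begin{proof}
The difference of the two instances of (\ref{Eq:k}) is
$$
R(P^\dag)\Delta k=-(\Delta E+\gamma B'\Delta P\,B)k^*-\tfrac{\gamma}{2}B'\Delta h.
$$
Now apply (\ref{Eq:Rinv}).
\end{proof}

Chaining the four estimates gives the main bound.

\begin{theorem}[Main bound]\label{Theo:Main}
Let $\epsilon>0$ be small enough that
\begin{equation}\label{Eq:Radius}
\begin{aligned}
\big[1+(\alpha\beta\kappa)^2(1+\Vert K^*\Vert^2)\big]\,\epsilon&\leq\theta\lambda/2,\\
\gamma\sigma\Vert B\Vert(\Lambda_1\Lambda_3+\Lambda_2\Lambda_3+\Lambda_4)\,\epsilon&\leq\theta.
\end{aligned}
\end{equation}
If $\Vert\Delta D\Vert\leq\epsilon$ and $\Vert\Delta E\Vert\leq\epsilon$, then for every $\Delta d$,
\begin{equation}\label{Eq:Main}
\begin{aligned}
\Vert\Delta K\Vert\leq{}&\Lambda_1\Lambda_3\Vert\Delta D\Vert+(\Lambda_2\Lambda_3+\Lambda_4)\Vert\Delta E\Vert,\\
\Vert\Delta k\Vert\leq{}&\Lambda_1(\Lambda_8+\Lambda_3\Lambda_6\Lambda_9)\Vert\Delta D\Vert+\Lambda_5\Lambda_9\Vert\Delta d\Vert\\
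&+\big[\Lambda_7+\Lambda_2\Lambda_8+(\Lambda_2\Lambda_3+\Lambda_4)\Lambda_6\Lambda_9\big]\Vert\Delta E\Vert.
\end{aligned}
\end{equation}
Moreover, $\mathrm{DLQG}$ is locally Lipschitz on the set of parameters that satisfy Assumption \ref{Ass:Standing}.
\end{theorem}

\begin{proof}
The first condition in (\ref{Eq:Radius}) implies (\ref{Eq:Small}). So Proposition \ref{Prop:P} and Theorems \ref{Theo:K} and \ref{Theo:k} apply, and the bound on $\Vert\Delta K\Vert$ follows. By this bound and the second condition, Proposition \ref{Prop:h} applies too. Substitution into Theorem \ref{Theo:k} gives the bound on $\Vert\Delta k\Vert$.

These estimates show that $K$, $h$, and $k$ are continuous in the parameters. Choose $T\geq1$ with $\gamma^T\Vert L^T\Vert^2<1$. This inequality persists for nearby parameters, and it gives
$$
\kappa\leq\frac{\sum_{t<T}\gamma^t\Vert L^t\Vert^2}{1-\gamma^T\Vert L^T\Vert^2}.
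$$
Hence $1/\lambda$ and all coefficients in (\ref{Eq:Radius}) and (\ref{Eq:Main}) are locally bounded. Therefore (\ref{Eq:Main}) holds, with common constants, between any two points of a small enough neighborhood.
\end{proof}

\begin{remark}
A contraction argument must estimate $W(X)-W(\tilde X)$ for two unknown matrices, which requires perturbation bounds for matrix inverses. The induction needs only the size of $W(X)$. The one inverse in $W(X)$ is bounded by (\ref{Eq:Rinv}), because value iteration keeps $X$ positive semi-definite.
\end{remark}

\subsection{Comparison with the Original Constants}\label{Subsec:Compare}

The bound \cite[Eq.~(20)]{huang2022vulnerable} is (\ref{Eq:Main}) with constants $\Gamma_i$ in place of $\Lambda_i$, asserted for sufficiently small falsification. Write $\rho=\rho(L)$, let $\tau$ be the least constant with $\Vert L^t\Vert\leq\tau\rho^t$ for all $t\geq0$ ($\tau=\infty$ if there is none), and put $\bar\kappa=\tau^2/(1-\gamma\rho^2)$. The printed constants are
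$$
\begin{gathered}
\Gamma_1=4\gamma^2\bar\kappa,\qquad
\Gamma_2=\frac{4\gamma^2\bar\kappa\Vert A\Vert^2\Vert B\Vert^2(\Vert P^*\Vert+1)^2}{\lambda^2(1-1/\lambda)},\\
\Gamma_3=\frac{2\gamma}{\lambda}\max\{\Vert A\Vert,\Vert B\Vert\}^2(\Vert K^*\Vert+1),\\
\Gamma_4=\frac{2\gamma\Vert K^*\Vert}{\lambda},\quad
\Gamma_5=2\sigma,\quad
\Gamma_6=2\gamma\sigma\Vert B\Vert\Vert d^*\Vert,\\
\Gamma_7=\frac{4\Vert k^*\Vert}{\lambda},\quad
\Gamma_8=\frac{4\gamma\Vert B\Vert^2\Vert k^*\Vert}{\lambda},\quad
\Gamma_9=\frac{4\gamma\Vert B\Vert}{\lambda}.
\end{gathered}
$$
We make four corrections:
\begin{enumerate}
\item delete the factor $\gamma^2$ in $\Gamma_1$;
\item delete the factor $\gamma$ in $\Gamma_4$;
\item delete the factor $1-1/\lambda$ in $\Gamma_2$;
\item replace $\Vert d^*\Vert$ by $\Vert h^*\Vert$ in $\Gamma_6$.
\end{enumerate}
Then $\Lambda_i\leq\Gamma_i$ for all nine indices. Indeed, $\alpha\leq2$, $\kappa\leq\bar\kappa$, $\Vert L\Vert\leq\Vert A\Vert+\Vert B\Vert\Vert K^*\Vert$, and $\Vert K^*\Vert\leq\gamma\Vert A\Vert\Vert B\Vert\Vert P^*\Vert/\lambda$ by (\ref{Eq:K}). So Theorem \ref{Theo:Main} implies the corrected bound for every system and every discount factor. With $\alpha=2$, Theorems \ref{Theo:K} and \ref{Theo:k} also give Theorem~1 of \cite{huang2022vulnerable} with the corrected $\Gamma_4$, and its Theorem~2 as printed.

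\begin{remark}
If $\gamma>1/2$, the choice $\alpha=2\gamma$ gives $\Lambda_1\leq\Gamma_1$ and $\Lambda_4=\Gamma_4$ for the printed constants, so corrections 1) and 2) can be omitted. If $\lambda>1$, correction 3) can be omitted.
\end{remark}

\section{Examples}\label{Sec:Examples}

In this section, $\Gamma_i$ denotes the printed constant. The first three examples are scalar with $A=B=1$, so that $\tau=1$ and $\bar\kappa=\kappa=1/(1-\gamma L^2)$. Equation (\ref{Eq:Step}) at $X=P^\dag$ reads $\Delta P=\kappa W(P^\dag)$, and the last term of $W(P^\dag)$ is of second order by Proposition \ref{Prop:P}. Together with $R(P^\dag)\Delta K=-N(P^\dag)$, this gives $\partial P/\partial D=\kappa$ and
$$
\frac{\partial K}{\partial D}=-\frac{\gamma L\kappa}{E^*+\gamma P^*},\qquad
\frac{\partial K}{\partial E}=-\frac{K^*+\gamma L\kappa (K^*)^2}{E^*+\gamma P^*}.
$$

\subsection{The Constants $\Gamma_1$ and $\Gamma_4$}
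Let $D^*=1$, $E^*=2$, and $\gamma\downarrow0$. Then $P^*$, $L$, and $\kappa$ tend to $1$, and $K^*\sim-\gamma/2$. Hence $|\partial K/\partial D|\sim\gamma/2$ and $|\partial K/\partial E|\sim\gamma/4$. The printed coefficients $\Gamma_1\Gamma_3=O(\gamma^3)$ and $\Gamma_2\Gamma_3+\Gamma_4=O(\gamma^2)$ are both too small.

\subsection{The Constant $\Gamma_2$}
Let $\gamma=D^*=1$ and $E^*\uparrow1$. Then $\Gamma_2\Gamma_3+\Gamma_4\to-\infty$. For $\Delta D=0$ and $\Delta E\neq0$, the printed bound on $\Vert\Delta K\Vert$ becomes negative.

\subsection{The Constant $\Gamma_6$}
Let $\gamma=1$, $E^*=2$, $d^*=1$, and falsify only $D$. Equations (\ref{Eq:P})--(\ref{Eq:k}) give $P^2=(2+P)D$, $h=(2+P)/P$, and $k=-1/(2P)$. Also, $\sigma=(2+P^*)/P^*$. Hence $\partial k/\partial D=\kappa/(2(P^*)^2)$. As $D^*\downarrow0$, we have $P^*\to0$, and the printed coefficient $\Gamma_1(\Gamma_8+\Gamma_3\Gamma_6\Gamma_9)=O(\kappa/P^*)$ is too small.

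\subsection{The Range of Validity}
The main bound of \cite{huang2022vulnerable} specifies no radius, but Proposition~1 there claims $\Vert\Delta P\Vert\leq\Gamma_1\Vert\Delta D\Vert+\Gamma_2\Vert\Delta E\Vert$ for falsifications of size up to
\begin{equation}\label{Eq:PrintedRadius}
\frac{4\gamma^2(1-1/\lambda)\bar\kappa\Vert B\Vert^2}{\lambda^4\Vert A\Vert^2(\Vert P^*\Vert+1)^2}
\min\Big\{\frac{1-\gamma\rho^2}{\gamma^2\tau\Vert L\Vert\Vert S\Vert},1\Big\},
\end{equation}
where $S=B(E^*)^{-1}B'$. This radius cannot take the place of (\ref{Eq:Small}). Let $\gamma=1$, $E^*=E^\dag=2I$, and $D^*=\delta I$, with
$$
A=\begin{bmatrix}0&100\\0&1/2\end{bmatrix},\quad
B=\begin{bmatrix}b&0\\0&1\end{bmatrix},\quad
\delta=\frac{200}{b^2}.
$$
From $P^*=D^*+A'P^*L$ and $L=(I+SP^*)^{-1}A$, we get $P^*=\operatorname{diag}(\delta,p)$ with
$$
L=\begin{bmatrix}0&100/101\\0&1/(2+p)\end{bmatrix},\quad
p\geq\delta+\frac{100^2}{101}\delta>100\,\delta.
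$$
Since $A$ is Schur stable and $P\preceq D+A'PA$, we have $\Vert P\Vert=O(\Vert D\Vert)$ uniformly in $b$. Let $b\to\infty$. Then $p\to0$, $\rho\to1/2$, and $\tau^2=\Vert L\Vert^2/\rho^2$ has a limit below $5$, so eventually $\Gamma_1<27$. Also $\Vert S\Vert=b^2/2$, so (\ref{Eq:PrintedRadius}) has a positive limit and eventually exceeds $\delta$. Fix such a $b$, and take $D^\dag=\delta^\dag I$ with $\delta^\dag\downarrow0$. This falsification lies within (\ref{Eq:PrintedRadius}), yet $\Vert\Delta P\Vert/\Vert\Delta D\Vert\to p/\delta>100>\Gamma_1$.

\section{Conclusion}

We have given an elementary proof of the bound of Huang and Zhu on the policy change caused by cost manipulation. The Riccati estimate comes from an induction along value iteration, and the other three estimates come from subtracting linear equations. The constants and the range of validity are explicit and depend only on the true problem. Within that range, the bound tells a defender how much falsification an attacker must at least apply to reach a given target policy.

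\section*{APPENDIX}

\subsection{Proof of Part 2) of Lemma \ref{Lemma:Textbook}}

\begin{proof}
For $X\succeq0$, the number $x'F(X)x$ is the minimum over $u$ of
$$
x'Dx+u'Eu+\gamma(Ax+Bu)'X(Ax+Bu).
$$
Hence $F$ preserves positive semi-definiteness and the order $\succeq$. Put $M=\sqrt{\gamma}(A+BK)$. The choice $u=Kx$, which is optimal for $X=P$, gives $F(X)-P\preceq M'(X-P)M$. Therefore
$$
F^j(0)\preceq F^j(X)\preceq P+(M^j)'(X-P)M^j.
$$
The right side tends to $P$, since $\rho(M)<1$ by part 1). The left side is nondecreasing and bounded by $P$. It thus converges to a solution of (\ref{Eq:P}), which is $P$ by part 1).
\end{proof}

\end{document}
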